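# Neural Exploration Needs Randomness or Superpolynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the limits of learned exploration in contextual bandits. EE-Net (Ban, Yan, Banerjee and He) plays the arm that maximizes an exploitation score plus an exploration score, and uses no randomness after initialization. When the network class fits the rewards, its regret bound reads $O(\sqrt{T\ln(1/\delta)})$.

We determine what is achievable for the simplest neural reward: one noiseless ReLU neuron of weight norm $R$, with $n$ arms. With unlimited computation, a deterministic two-score rule has regret $\widetilde O(R\sqrt{nT})$ with certainty, so no confidence term is needed. In polynomial time, assuming subexponential hardness of Learning with Errors (LWE), the optimal regret is $\Theta(\min\{T,\sqrt{nT(R^2+\ln(1/\delta))}\})$ whenever $R\ge T^{\Omega(1)}$. In particular, every deterministic polynomial-time learner has linear regret, even with two arms. Under nearly exponential hardness and with $\lceil\ln T\rceil$ arms, we also locate the norm at which efficient deterministic exploration breaks down: $R=(\ln T)^{2\pm o(1)}$.

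## 1 Introduction

A contextual bandit learner sees $n$ context vectors in each of $T$ rounds, plays one, and observes only that reward. It must exploit its current estimates and also explore arms that it may have misjudged. Epsilon-greedy and Thompson Sampling explore by tossing coins. Upper Confidence Bound (UCB) methods explore by computing a bonus.

EE-Net (Ban et al., 2026) learns the bonus. It plays the maximizer of $f_1+f_2$, where the network $f_1$ estimates the reward and the network $f_2$ estimates the residual of $f_1$. Its Theorem 1 states that, with probability $1-\delta$ over the initialization,

$$\mathbf R_T\le \sqrt T\cdot O\big(\sqrt{\Psi}+\sqrt{\ln(1/\delta)}\big)+O(1). \tag{1.1}$$

Here $\Psi$ is the least squared error, on all $Tn$ arms, of a network near the initialization.

Consider the most favorable case, $\Psi=0$. The rewards are then noiseless and the selection rule is deterministic, so the confidence term looks like a by-product of random initialization. Can a better exploration network, or a well-chosen initialization, remove it?

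We answer this question for rewards computed by one ReLU neuron. A suitable exploration score removes the term entirely. However, under LWE, no polynomial-time learner improves on it, whatever its architecture or training.

| Learner | Optimal regret at confidence $1-\delta$ |
|---|---|
| Unlimited time, randomized or deterministic | $\widetilde\Theta(R\sqrt{nT})$ |
| Polynomial time, randomized | $\Theta\big(\sqrt{nT(R^2+\ln(1/\delta))}\big)$ |
| Polynomial time, deterministic | $\Theta(T)$ |

*Table 1: Rates for $R\ge T^{\Omega(1)}$, capped at $T$. The lower bounds in the last two rows assume LWE.*

Our contributions are as follows.

1. We prove a tight computational lower bound on the regret tail. It covers all efficient learners, and its contexts are fixed in advance. The proof derives exponentially small failure probabilities from a hardness assumption with only constant advantage.
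2. We show that the obstacle is purely computational. A deterministic rule of the form $\arg\max(f_1+f_2)$ is minimax optimal up to a logarithm, in any dimension.
3. We give an efficient deterministic rule of the same form. With $\lceil\ln T\rceil$ arms, it has sublinear regret at $R=\ln^aT$ for every $a<2$, while the lower bound gives linear regret for every $a>2$.

Section 3 defines the problem, Section 4 gives the constructions, and Section 5 states the bounds. The proofs are in the appendices.

## 2 Related Work

NeuralUCB (Zhou et al., 2020) and NeuralTS (Zhang et al., 2021) treat the reward as linear in the features of the Neural Tangent Kernel (NTK). Deb et al. (2023) show that their bounds can be linear in $T$. They use inverse gap weighting instead (Abe and Long, 1999; Foster and Rakhlin, 2020), which is randomized. Dong et al. (2021) show that optimism can need exponentially many samples for neural rewards. These results concern particular exploration principles, and they leave open whether another deterministic bonus could work.

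The closest work concerns apple tasting (Helmbold et al., 2000), a two-action problem in which only one action reveals the label. Chase and Mehalel (2024) prove that every class of Littlestone dimension $L$ has a deterministic learner with $O(\sqrt{LT\ln T})$ mistakes. Their learner is not efficient in general. Our deterministic upper bound is a real-valued, $n$-armed counterpart of their result, and our lower bound shows that their result has no efficient version.

Liu et al. (2024) separate deterministic from randomized linear bandits statistically, but only under corrupted rewards. Known computational lower bounds for exploration, such as Golowich et al. (2024) for reinforcement learning and Kosoy and Pathak (2026) for robust bandits, concern problems that randomized learners cannot solve either. We know of no earlier bandit problem that can be solved efficiently, and can be solved deterministically, but cannot be solved both ways at once.

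Several of our tools are borrowed.

- **Lower bound.** Klivans and Sherstov (2009) express the decryption of Regev (2009) through quadratic thresholds, and Tiegel (2023) uses polynomials of higher degree. The one-sided structure of our instance comes from reliable learning (Kalai et al., 2012; Goel et al., 2017). Simulating a deterministic learner in order to defeat it goes back to Cover (1965).
- **Upper bounds.** We use the GLM-tron update (Kakade et al., 2011), kernel herding (Chen et al., 2010), the kernel of Shalev-Shwartz et al. (2011), and the square-root saving in polynomial degree exploited by Klivans and Servedio (2008). We also use the expert construction of Ben-David et al. (2009) and the product update of Cesa-Bianchi et al. (2007).

## 3 Problem Definition

Let $T\ge3$, $n\ge2$ and $R\ge1$. An *instance* consists of a vector $\theta\in\mathbb R^d$ with $\|\theta\|\le R$ and contexts $x_{t,i}\in\mathbb R^d$, for $t\in[T]$ and $i\in[n]$. The contexts satisfy $\|x_{t,i}\|\le1$ and $\langle\theta,x_{t,i}\rangle\le1$. The dimension $d$ is arbitrary, and the instance is fixed before the learner draws its random bits.

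In round $t$ the learner sees the *menu* $(x_{t,1},\dots,x_{t,n})$, plays an arm $\hat i$, and observes

$$h(x_{t,\hat i})=\max\{0,\langle\theta,x_{t,\hat i}\rangle\}\in[0,1].$$

With $i^*$ a best arm of round $t$, the regret is

$$\mathbf R_T=\sum_{t=1}^T\big(h(x_{t,i^*})-h(x_{t,\hat i})\big).$$

For a learner $\mathcal A$, let $Q_\delta(\mathcal A)$ be the least $u$ such that $\Pr[\mathbf R_T>u]\le\delta$ on every instance. We allow $\delta=0$, with $\ln(1/0)=\infty$. For a deterministic learner, $Q_0$ is the worst-case regret.

A learner may depend on $T,n,d,R,\delta$. It is *efficient* if each of its choices is computed by a Boolean circuit of size at most $(Tnd\ell)^C$. Here $C$ is a constant and $\ell$ is the bit length of the rational inputs. The circuit reads the learner's random bits, the current menu and the whole history, including the unplayed arms.

**Notation.** Vector norms are Euclidean, and $v^{\otimes j}$ is a tensor power. We write $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$. Given a distribution $p_t$ on the arms of round $t$, we write $\mathbb E_t$ for the average over $i\sim p_t$.

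## 4 Proposed Constructions

**(1) Hard neuron.** Let $q\ge33$ be odd and let $s$ be uniform in $\{0,1\}^\kappa$. An *LWE sample* is a pair $(a,u)\in\mathbb Z_q^{\kappa+1}$, where $a$ is uniform and $u=\langle a,s\rangle+\xi \bmod q$. The noise $\xi$ is an independent integer with $|\xi|\le q/16$.

Put $k=\kappa+1$ and represent residues by integers in $(-q/2,q/2)$. A sample can be turned into either of two vectors in $(-\frac12,\frac12)^k$:

$$\text{marked: } v=\tfrac1q(a,u),\qquad\qquad \text{blank: } v=\tfrac1q\big(a,\;u+\tfrac{q-1}2 \bmod q\big).$$

Fix a degree $D\equiv2 \pmod 4$ and a rational $\varpi$ with $0\le2\pi-\varpi\le1/(100k)$. With $\bar s=(-s,1)$, define

$$x(v)=\Big(\tfrac12,\ \big(k^{-j}v^{\otimes2j}\big)_{j=1}^{D/2}\Big),\qquad 
\theta=\Big(2,\ \Big(\tfrac{(-1)^j\varpi^{2j}k^j}{(2j)!}\,\bar s^{\otimes2j}\Big)_{j=1}^{D/2}\Big). \tag{4.1}$$

Then $\langle\theta,x(v)\rangle$ is the degree-$D$ Taylor polynomial of $\cos(\varpi\langle\bar s,v\rangle)$.

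Each menu has one *safe* arm and $n-1$ *risky* arms. Each risky arm is built from a fresh sample, and is independently marked with probability $\rho$ and blank otherwise. The learner is not told which arms are marked.

| Arm | Context | Reward |
|---|---|---|
| Safe | $(\frac14,0,\dots,0)$ | $1/2$ |
| Blank | $x(v)$ | always $0$ |
| Marked | $x(v)$ | at least $3/4$ with probability at least $\alpha$ |

*Table 2: Structure of the instance. Lemma A.1 gives the values of $\alpha$.*

Unit-norm contexts, as assumed by Ban et al., can be obtained by adding coordinates on which $\theta$ vanishes. These can be rational: write $1-\|x\|^2=A/M^2$ with integers $A$ and $M$, and use the binary expansion of $A$ to write it as a sum of $O(\log M)$ squares.

**(2) Skipping experiment.** An efficient learner cannot tell marked arms from blank ones by their contexts. It can learn the difference only by playing a marked arm. The following experiment, used only in the analysis, withholds every such opportunity.

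> **Algorithm 1: Skipping experiment**
>
> **Input:** a learner with its random bits fixed, an integer $B$, and a stream of candidate menus.
>
> Set $G=0$. Repeat until $T$ menus have been presented or $B$ risky arms have been played:
> 1. Take the next candidate and compute the arm that the learner would play.
> 2. If that arm is marked, skip the candidate. Leave the learner's history unchanged and increase $G$ by one.
> 3. Otherwise present the candidate. Return reward $1/2$ for the safe arm and $0$ for a risky arm.

**(3) Matching learners.** All our upper bounds use the exploitation network $f_1(x)=\operatorname{clip}\langle w_{t-1},x\rangle$, with $w_0=0$. Write $y_{t,i}=f_1(x_{t,i})$ and $e_{t,i}=h(x_{t,i})-y_{t,i}$. The update is

$$w_t=w_{t-1}+e_{t,\hat i}\,x_{t,\hat i}. \tag{4.2}$$

Each learner also forms a reference distribution $p_t$ on the arms. The randomized learner samples from $p_t$. The deterministic learners play

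$$\hat i\in\arg\max_i\ \big(f_1(x_{t,i})+f_2(x_{t,i})\big), \tag{4.3}$$

where $f_2$ makes the played arms resemble samples from $p_t$.

For the efficient deterministic learner, $p_t$ puts mass $1-\varepsilon$ on a maximizer of $f_1$ and spreads mass $\varepsilon$ uniformly. Put $\zeta_{t,i}=(x_{t,i},y_{t,i})$ and $\zeta=(x,f_1(x))$. Its exploration score is

$$f_2(x)=\sum_{\tau<t}\Big(\mathbb E_\tau\,\mathcal K(\zeta_{\tau,i},\zeta)-\mathcal K(\zeta_{\tau,\hat i},\zeta)\Big),\qquad
\mathcal K\big((x,y),(x',y')\big)=\frac1{(2-\langle x,x'\rangle)(2-yy')}. \tag{4.4}$$

The inefficient learner replaces this kernel sum by a vote of exponentially many experts (Appendix B.2).

**Remark 4.1 (Exploration direction).** As in EE-Net, the score (4.4) takes both signs. It moves an arm upward when similar arms have been played less often than the reference distributions prescribe, and downward in the opposite case. Unlike EE-Net, it is also trained on the unplayed contexts.

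## 5 Regret Analysis

The lower bound rests on the following assumption, which has a parameter $\beta\in(0,1)$.

**Assumption 5.1 (LWE).** There are an odd modulus $33\le q\le\operatorname{poly}(\kappa)$ and a noise distribution on the integers in $[-q/16,q/16]$ with the following property. For all large $\kappa$, no circuit of size $2^{\kappa^\beta}$ distinguishes LWE samples with a common secret from uniform samples with advantage above $1/4$.

LWE with a binary secret is at least as hard as standard LWE in dimension about $\kappa/\log q$ (Brakerski et al., 2013). For the usual Gaussian noise, truncated far in its tail, the best known attacks take time $2^{\kappa^{1-o(1)}}$ (Kirchner and Fouque, 2015). The assumption is therefore believed for every $\beta<1$.

**Theorem 1 (Lower bound).** There is an absolute constant $c>0$ for which the following holds. Suppose Assumption 5.1 holds, and fix an efficient learner $\mathcal A$ and constants $\epsilon>0$ and $\lambda>1/\beta$. Then for all large $T$, all $2\le n\le T$ and all $\delta\in[0,2^{-8}]$:

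(i) If $\beta>1/2$ and $R\ge T^\epsilon$, then
$$Q_\delta(\mathcal A)\ge c\min\Big\{T,\ \sqrt{nT\big(R^2+\ln(1/\delta)\big)}\Big\}.$$

(ii) Let $\kappa=\lceil\ln^\lambda T\rceil$ and $\bar n=n/\sqrt\kappa$. If $R\ge270(\kappa+1)^2$, then
$$Q_\delta(\mathcal A)\ge c\min\Big\{T,\ \bar nT,\ \sqrt{\bar nT\ln(1/\delta)}\Big\}.$$

The upper bounds are unconditional.

**Theorem 2 (Upper bounds).**

(i) For $\delta\in(0,1)$, an efficient randomized learner has $Q_\delta=O\big(\sqrt{nT(R^2+\ln(1/\delta))}\big)$.

(ii) A deterministic learner of the form (4.3) has $Q_0=O\big(R\sqrt{nT}\,\ln(nT)\big)$.

(iii) The efficient deterministic learner (4.2)–(4.4), with suitable $\varepsilon$, has
$$Q_0=O\Big(T\,\frac{\sqrt R\,\ln(n\ln T)}{\ln T}\Big).$$

Theorem 2(i) is the standard analysis of inverse gap weighting, and the term $R\sqrt{nT}$ in Theorem 1(i) is also standard. We include their short proofs to complete Table 1.

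**Corollary 3 (Critical norm).** Let $n=\lceil\ln T\rceil$ and $R=\ln^aT$. If $a<2$, an efficient deterministic learner has regret $o(T)$. If $a>2$ and Assumption 5.1 holds for every $\beta<1$, every efficient deterministic learner has worst-case regret $\Omega(T)$.

*Proof.* The first claim follows from Theorem 2(iii). For the second, apply Theorem 1(ii) with $\delta=0$, $1<\lambda<\min\{2,a/2\}$ and $\beta>1/\lambda$. For large $T$, we have $\bar n\ge1$ and $R\ge270(\kappa+1)^2$. ∎

For every fixed $a$, either randomness or unlimited time gives regret $\widetilde O(\sqrt T)$ in this setting.

To compare with (1.1), take a two-layer ReLU network of width $m$ whose neurons are initialized in cancelling pairs, so that its initial output is zero. In one pair, give one neuron input weights $\theta/\sqrt R$ and output weight $\sqrt R$, and silence the other. The result computes $h$ and lies within distance $\sqrt{2R}+o(1)$ of the initialization as $m\to\infty$. Thus $\Psi=0$ for a ball of that radius.

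Ban et al. state (1.1) for a ball that shrinks as the width grows. Theorem 1 limits every extension to balls large enough to contain one new neuron. For efficient learners, the norm must enter the bound, and the confidence term must remain and gain a factor $\sqrt n$.

**Remark 5.1 (Context assumption).** Fixing the initialization of an efficient learner such as EE-Net or NeuralUCB gives a deterministic circuit. Under Theorem 1(i), every initialization therefore has a two-armed instance with linear regret. This holds however the exploration network is designed, pretrained or updated.

**Remark 5.2 (Weaker hardness).** Polynomial hardness of LWE already gives a separation. Apply Lemma 4 below with $n=D=2$, $R=270(\kappa+1)^2$ and $T=\kappa^a$, for any constant $a\ge3$. Every efficient deterministic learner then has regret $\Omega(T/R^{1/4})$ in dimension $O(R)$. This excludes every bound of the form $\operatorname{poly}(R,d)\,T^{1-\Omega(1)}$.

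The risky contexts in that instance satisfy $|\langle\theta,x\rangle|\ge3/4$ by Lemma A.1. Playing the risky arm amounts to predicting a positive label. So the same lower bound holds for the number of mistakes in apple tasting of halfspaces with margin $3/(4R)$.

**Remark 5.3 (Proof workflow).** The bad event may have probability $e^{-\Omega(T)}$, so a reduction cannot find it by sampling. Algorithm 1 produces it efficiently by skipping menus. Hardness is used once, to show that few skips are needed. An unconditional change of measure then removes the skips, at a cost of a factor $4$ each.

This argument gives the following lemma, from which Theorem 1 follows.

**Lemma 4 (Regret tail).** For every efficient learner there is a constant $C$ for which the following holds. Let $2\le n\le T$. Let $(D,\alpha)$ be one of the pairs in Lemma A.1, with $270(\kappa+1)^D\le\min\{R,T\}$. Suppose that no circuit of size $T^C$ has advantage above $1/4$ against LWE in dimension $\kappa$. Then for every integer $1\le B\le\frac T{48}\min\{1,(n-1)\alpha\}$, there is an instance on which

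$$\Pr[\mathbf R_T\ge B/2]\ \ge\ \frac1{16}\exp\Big(-\frac{267B^2}{(n-1)\alpha T}\Big).$$

### 5.1 Connection to Neural Tangent Kernel

NTK analyses model the reward as a linear function of fixed gradient features. In that model the obstacle disappears.

**Lemma 5.** If $h(x)=\langle\theta,x\rangle$ on all presented contexts, then the efficient deterministic learner (4.2)–(4.4), with suitable $\varepsilon$, has regret $O\big((nR^2)^{1/3}T^{5/6}\big)$.

The hardness is therefore caused by the flat part of a single ReLU, and a linearized analysis cannot detect it.

## 6 Conclusion

For rewards given by one neuron, a deterministic exploration score can replace random exploration at almost no statistical cost. Under LWE, no such score can be computed efficiently once the norm exceeds roughly $\ln^2T$. For $R\ge T^{\Omega(1)}$, inverse gap weighting has the optimal regret tail among efficient learners.

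The computational lower bounds are conditional, and they separate efficient from inefficient randomized learners only when $\ln(1/\delta)$ is large compared with $R^2$. With two arms, we obtain deterministic regret $T/\operatorname{polylog}T$ at polylogarithmic norm and $\Omega(T)$ at norm $T^\epsilon$. The exact norm at which two-armed regret becomes linear remains open.

## Appendix A. Proof of Theorem 1

### A.1 Bounds for the Hard Neuron

**Lemma A.1.** For every secret $s$, the construction (4.1) has the following properties.

1. $\|x(v)\|\le1$ and $\langle\theta,x(v)\rangle\le1$. Both $\|\theta\|$ and the dimension are at most $270k^D$.
2. Blank arms have reward $0$.
3. A marked arm has reward at least $3/4$ with probability at least $\alpha$, where $\alpha=1/(5\sqrt\kappa)$ if $D=2$, and $\alpha=11/12$ if $D\ge52\sqrt\kappa$.
4. If $D=2$, every risky context satisfies $|\langle\theta,x(v)\rangle|\ge3/4$.

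*Proof.* Put $z=\langle\bar s,v\rangle$ and $g=\langle\theta,x(v)\rangle$. The Taylor polynomials of cosine lie alternately above and below it on the whole real line. Since $D\equiv2\pmod4$,

$$\cos(\varpi z)-\frac{(\varpi z)^{D+2}}{(D+2)!}\ \le\ g\ \le\ \cos(\varpi z). \tag{A.1}$$

Also $|z|\le k/2$, so $|\cos(\varpi z)-\cos(2\pi z)|\le1/200$.

(1) From $\|v\|^2\le k/4$ we get $\|x(v)\|^2\le\frac14+\sum_{j\ge1}16^{-j}<1$. By (A.1), $g\le1$. From $\|\bar s\|^2\le k$ we get

$$\|\theta\|\le2+\sum_{j=1}^{D/2}\frac{(2\pi k)^{2j}}{(2j)!}\le2+k^D\cosh(2\pi)\le270k^D.$$

The dimension is $\sum_{j=0}^{D/2}k^{2j}\le2k^D$.

(2) For a blank vector, $z$ is within $\frac1{16}+\frac1{2q}<0.08$ of $\mathbb Z+\frac12$. Hence $\cos(2\pi z)<-0.87$, and (A.1) gives $g<-3/4$.

(3) For a marked vector, $z$ is within $1/16$ of $\mathbb Z$. Write $z=v_k-Y$, where $Y=\sum_{j\le\kappa}s_jv_j$. The variable $Y$ is centered with variance at most $\kappa/12$, so $\Pr[|Y|\le\sqrt\kappa]\ge11/12$.

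Suppose $D\ge52\sqrt\kappa$ and $|Y|\le\sqrt\kappa$. Then $|\varpi z|\le3\pi\sqrt\kappa$. The remainder in (A.1) is at most $\big(3\pi e\sqrt\kappa/(D+2)\big)^{D+2}\le1/16$. Thus $g\ge\cos(\pi/8)-\frac1{200}-\frac1{16}>\frac34$.

Now suppose $D=2$. The law of $Y$ on $q^{-1}\mathbb Z$ is a convolution of symmetric log-concave sequences, so its mass function is nonincreasing in $|Y|$. Counting grid points gives

$$\Pr\big[|Y|\le\tfrac14\big]\ge\frac{11}{12}\cdot\frac{q/2-1}{2q\sqrt\kappa+1}\ge\frac1{5\sqrt\kappa}.$$

On this event $|z|\le3/4$, which forces $|z|\le1/16$. Then $g=1-\varpi^2z^2/2>3/4$.

(4) Blank vectors were treated in (2). A marked vector has either $|z|\le1/16$, giving $g>3/4$, or $|z|\ge15/16$, giving $g<-1$. ∎

### A.2 Regret Tail Bound

**Lemma A.2 (Removing the skips).** Fix $s$, the learner's random bits and an integer $K\ge0$. Let $P_0$ be the probability that $\mathbf R_T\ge B/2$ when $T$ independent menus are presented without skipping. Let $P_1$ be the probability that Algorithm 1 halts with $G\le K$ and with regret at least $B/2$ on the presented rounds. Then $P_1\le2^K\sqrt{P_0}$.

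*Proof.* Regard the marks as part of a menu, and let $\mathcal D$ be the law of one menu. Call $\omega=(M_1,\dots,M_\tau)$ a *path* if it can occur as the complete list of menus presented by Algorithm 1. No path is a proper prefix of another.

For a path, put $P(\omega)=\prod_t\mathcal D(M_t)$. Let $\mu_t<1$ be the probability that, after $M_1,\dots,M_{t-1}$, the learner picks a marked arm from a fresh menu.

Algorithm 1 produces $\omega$ with $g_t$ skips just before round $t$, for each $t$, with probability $P(\omega)\prod_t\mu_t^{g_t}$. Summing over the skip counts, it produces $\omega$ with probability

$$\widetilde P(\omega)=P(\omega)\prod_t(1-\mu_t)^{-1}.$$

In particular, $\sum_\omega\widetilde P(\omega)\le1$.

We have $\mathbf 1\{G\le K\}\le2^{K-G}$ and $(1-\mu/2)^2\ge1-\mu$. So the probability of producing $\omega$ with $G\le K$ is at most

$$2^KP(\omega)\prod_t(1-\mu_t/2)^{-1}\le2^K\sqrt{P(\omega)\widetilde P(\omega)}.$$

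Sum this over the set $\mathcal S$ of paths with regret at least $B/2$. The Cauchy–Schwarz inequality gives $P_1\le2^K\big(\sum_{\omega\in\mathcal S}P(\omega)\big)^{1/2}$.

By Lemma A.1(2), Algorithm 1 returns the true rewards. An ordinary run whose menus begin with $\omega\in\mathcal S$ therefore makes the same choices along $\omega$. Its regret is at least $B/2$, because later rounds contribute nonnegative regret. These events are disjoint for different paths, so $\sum_{\omega\in\mathcal S}P(\omega)\le P_0$. ∎

**Proof of Lemma 4.** Set

$$\rho=\frac{24B}{(n-1)\alpha T}\le\frac12,\qquad K=\lfloor8\rho B\rfloor\le4B.$$

*Step 1: uniform samples need few skips.* Run Algorithm 1 with uniform samples in place of LWE samples. The learner is a circuit, so its choices remain defined. Marked and blank vectors are now both uniform, and the marks of a candidate are independent of its contexts.

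Hence, whenever the learner picks a risky arm, that arm is marked with conditional probability $\rho$. So $G$ is dominated by the number of ones before the $B$-th zero in an independent Bernoulli($\rho$) sequence. That number has mean $B\rho/(1-\rho)\le2\rho B$. Since $K+1>8\rho B$, Markov's inequality gives $\Pr[G\le K]\ge3/4$.

*Step 2: LWE samples need few skips.* Deciding whether $G\le K$ takes at most $T+K+1$ candidates. It uses the samples, the marks and the learner, but not $s$. It is therefore a test of size at most $T^C$, for a suitable $C$. Its coins can be generated with total error below $0.01$. By hypothesis, with LWE samples,

$$\Pr[G\le K]\ge\tfrac34-\tfrac14-0.02=0.48.$$

*Step 3: few skips imply large regret.* Call a candidate *rich* if it contains a marked arm of reward at least $3/4$. Given $s$, the candidates are independent, and each is rich with probability at least

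$$1-(1-\rho\alpha)^{n-1}\ge1-e^{-24B/T}\ge12B/T.$$

By the Chernoff bound, at least $6B$ of the first $T$ candidates are rich, except with probability $e^{-12B/8}<0.23$. With probability at least $1/4$, this event and $G\le K$ both occur. Algorithm 1 then stops in one of two ways.

- It stops after $B$ risky plays. Each earned $0$ while the safe arm offered $1/2$, so the regret is at least $B/2$.
- It presents $T$ menus. At least $6B-K\ge2B$ of them are rich. The learner earned at most $1/2$ in each, so the regret is again at least $B/2$.

*Step 4: a fixed instance.* Average Lemma A.2 over $s$ and the learner's bits. Jensen's inequality gives $\frac14\le2^K\sqrt{\mathbb EP_0}$. Since $K\le192B^2/((n-1)\alpha T)$,

$$\mathbb EP_0\ge4^{-K-2}\ge\frac1{16}\exp\Big(-\frac{267B^2}{(n-1)\alpha T}\Big).$$

In the experiment defining $P_0$, the secret and the menus are independent of the learner's bits. Some fixed secret and menu sequence therefore attain at least this average. ∎

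### A.3 Main Proof

In Lemma 4, take

$$B=\Big\lfloor\min\Big\{\frac T{48},\ \frac{(n-1)\alpha T}{48},\ \sqrt{\frac{(n-1)\alpha T\ln(1/\delta)}{600}}\Big\}\Big\rfloor.$$

In both applications below, $B\ge1$ for large $T$. For $0<\delta\le2^{-8}$, the probability in Lemma 4 is at least $\delta^{1/2}\delta^{267/600}>\delta$. For $\delta=0$ it is positive. Thus $Q_\delta(\mathcal A)\ge B/2$.

**Part (ii).** Since $\lambda\beta>1$, we have $2^{\kappa^\beta}\ge T^C$ for large $T$. Take $D=2$ and $\alpha=1/(5\sqrt\kappa)$. Then $(n-1)\alpha\ge\bar n/10$, which gives the claim.

**Part (i).** Choose $\lambda'\in(1/\beta,2)$ and $\kappa=\lceil\ln^{\lambda'}T\rceil$. Let $D$ be the least integer with $D\equiv2\pmod4$ and $D\ge52\sqrt\kappa$. Then $\alpha=11/12$ and

$$270(\kappa+1)^D=\exp\big(O(\sqrt\kappa\ln\kappa)\big)=T^{o(1)}.$$

Lemma 4 applies and gives $Q_\delta(\mathcal A)=\Omega\big(\min\{T,\sqrt{nT\ln(1/\delta)}\}\big)$.

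It remains to obtain the term in $R$, which needs no assumption. Split time into $J\le\max\{1,6T/n\}$ blocks of length at most $\lfloor n/2\rfloor$. Each block repeats its own menu of $n$ fresh standard basis vectors. In each block, one uniformly random arm has reward $\Delta=\min\{1,R/\sqrt J\}$ and the others have reward $0$. This is realized with $\|\theta\|=\Delta\sqrt J\le R$.

While it sees only zeros, the learner tries at most half of the arms in a block. So it misses the good arm throughout the block with probability at least $1/2$. Thus $\mathbb E\mathbf R_T\ge T\Delta/2$, while $\mathbf R_T\le T\Delta$ always. On some instance, therefore, $\Pr[\mathbf R_T\ge T\Delta/4]\ge1/3$.

Since $T\Delta\ge\min\{T,R\sqrt{nT/6}\}$, the larger of the two bounds proves part (i). ∎

## Appendix B. Proof of Theorem 2

### B.1 Exploitation Error and the Randomized Learner

On presented contexts, $h(x)=\operatorname{clip}\langle\theta,x\rangle$. Since $\operatorname{clip}$ is nondecreasing and 1-Lipschitz, $e_{t,\hat i}\langle\theta-w_{t-1},x_{t,\hat i}\rangle\ge e_{t,\hat i}^2$. Hence (4.2) decreases $\|w-\theta\|^2$ by at least $e_{t,\hat i}^2$. For every selection rule, it follows that

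$$\sum_te_{t,\hat i}^2\le R^2. \tag{B.1}$$

Put $\Gamma=\sum_t(\mathbb E_ty_{t,i}-y_{t,\hat i})$. By (B.1) and the Cauchy–Schwarz inequality,

$$\mathbf R_T\le\sum_t\big(h(x_{t,i^*})-\mathbb E_ty_{t,i}\big)+\Gamma+R\sqrt T. \tag{B.2}$$

A maximum is at least an average, so every rule of the form (4.3) satisfies

$$\Gamma+\sum_t\big(\mathbb E_tf_2(x_{t,i})-f_2(x_{t,\hat i})\big)\le0, \tag{B.3}$$

where $f_2$ is the score used in round $t$.

For parts (i) and (ii), let $p_t$ be inverse gap weighting with parameter $\gamma>0$. Fix a maximizer $i^\circ$ of $y_{t,i}$ and put $\Delta_i=y_{t,i^\circ}-y_{t,i}$. Give each $i\ne i^\circ$ mass $1/(n+\gamma\Delta_i)$, and give the rest to $i^\circ$. Then $p_{t,i}\ge1/(n+\gamma\Delta_i)$ for all $i$, and $\mathbb E_t\Delta_i\le n/\gamma$. Also,

$$e_{t,i^*}\le\gamma p_{t,i^*}e_{t,i^*}^2+\frac1{4\gamma p_{t,i^*}}\le\gamma\,\mathbb E_te_{t,i}^2+\frac n{4\gamma}+\frac{\Delta_{i^*}}4.$$

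Since $h(x_{t,i^*})-\mathbb E_ty_{t,i}=e_{t,i^*}-\Delta_{i^*}+\mathbb E_t\Delta_i$, inequality (B.2) gives

$$\mathbf R_T\le\frac{2nT}\gamma+\gamma\sum_t\mathbb E_te_{t,i}^2+\Gamma+R\sqrt T. \tag{B.4}$$

**Proof of part (i).** Sample $\hat i\sim p_t$ and put $L=\ln(3/\delta)$. We may assume $R^2+L\le T$, since otherwise the claim is trivial. By the Azuma–Hoeffding inequality, $\Gamma\le\sqrt{2TL}$ except with probability $\delta/3$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{\tau\le t}\big(\frac12\mathbb E_\tau e_{\tau,i}^2-e_{\tau,\hat i}^2\big)$ is a supermartingale. With (B.1), this gives $\sum_t\mathbb E_te_{t,i}^2\le2R^2+2L$ except with probability $\delta/3$.

Take a rational $\gamma$ within a factor two of $\sqrt{nT/(R^2+L)}$ in (B.4). All numbers have polynomial bit length, and polynomially many random bits make the total sampling error at most $\delta/3$. ∎

### B.2 Deterministic Exploration with Unlimited Time

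**Experts.** For $j=1,\dots,J=\lceil\log_2T\rceil$, put $\varepsilon_j=2^{-j}$ and $K_j=\lfloor R^2/\varepsilon_j^2\rfloor$. An *expert* $E$ of scale $j$ is a list of at most $K_j$ triples $(\tau,i,\varsigma)\in[T]\times[n]\times\{\pm1\}$. There are at most $(2nT+1)^{K_j}$ such experts. In round $t$, the expert uses

$$u^E_t=\varepsilon_j\sum_{(\tau,i,\varsigma)\in E,\ \tau<t}\varsigma\,x_{\tau,i},\qquad
\psi^E_t(x)=\mathbf 1\big\{|\operatorname{clip}\langle u^E_t,x\rangle-f_1(x)|>2\varepsilon_j\big\}.$$

Put $a_t^E=\mathbb E_t\psi_t^E(x_{t,i})$ and $b_t^E=\psi^E_t(x_{t,\hat i})$. Each expert starts with weight one. After round $t$, its weight is multiplied by $1+(a_t^E-b_t^E)/2$.

Let $\bar\psi_{t,j}$ be the weighted average of $\psi_t^E$ over the experts of scale $j$, using the weights at the start of round $t$. The exploration score is

$$f_2(x)=72\gamma\sum_{j=1}^J\varepsilon_j^2\,\bar\psi_{t,j}(x).$$

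**Proof of part (ii).** Let $Z_j$ be the final mean weight at scale $j$. In round $t$, the mean weight is multiplied by $1+\frac12\big(\mathbb E_t\bar\psi_{t,j}(x_{t,i})-\bar\psi_{t,j}(x_{t,\hat i})\big)$. By $\ln(1+u)\le u$ and (B.3),

$$\Gamma+144\gamma\sum_j\varepsilon_j^2\ln Z_j\le0. \tag{B.5}$$

For $a,b\in[0,1]$, the inequality $\ln(1+u)\ge u-u^2$ on $[-\frac12,\frac12]$ gives $\ln(1+\frac{a-b}2)\ge\frac a4-\frac{3b}4$. So every expert of scale $j$ satisfies

$$\ln Z_j\ge-K_j\ln(2nT+1)+\tfrac14\sum_ta^E_t-\tfrac34\sum_tb^E_t. \tag{B.6}$$

Choose an expert as follows. Call round $t$ *exceptional* if $|\langle\theta-u_t^E,x_{t,i}\rangle|>\varepsilon_j$ for some $i$. In each such round, append one triple $(t,i,\varsigma)$, where $\varsigma$ is the sign of this inner product. This decreases $\|u^E-\theta\|^2$ by at least $\varepsilon_j^2$. So there are at most $K_j$ exceptional rounds, and the list is a valid expert.

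In every other round, all arms satisfy

$$\mathbf 1\{|e_{t,i}|>3\varepsilon_j\}\le\psi^E_t(x_{t,i})\le\mathbf 1\{|e_{t,i}|>\varepsilon_j\}.$$

Put $A_j=\sum_t\mathbb E_t\mathbf 1\{|e_{t,i}|>3\varepsilon_j\}$. Then $\sum_ta_t^E\ge A_j-K_j$, and (B.1) gives $\sum_tb_t^E\le2K_j$. By (B.6),

$$\ln Z_j\ge A_j/4-K_j\big(\ln(2nT+1)+2\big).$$

Every $e\in[-1,1]$ satisfies $e^2\le9\varepsilon_J^2+36\sum_j\varepsilon_j^2\mathbf 1\{|e|>3\varepsilon_j\}$. Combining the last two facts with (B.5) yields

$$\Gamma+\gamma\sum_t\mathbb E_te_{t,i}^2\le9\gamma+144\gamma JR^2\big(\ln(2nT+1)+2\big)=O\big(\gamma R^2\ln^2(nT)\big).$$

Insert this into (B.4) and take $\gamma=\sqrt{nT}/(R\ln(nT))$. ∎

### B.3 Deterministic Exploration in Polynomial Time

The kernel in (4.4) has the feature map

$$\Phi(x,y)=\big(2^{-(a+b+2)/2}\,y^b\,x^{\otimes a}\big)_{a,b\ge0},\qquad\|\Phi(x,y)\|\le1.$$

Put $v=\langle\theta,x\rangle/R$. The monomial $v^ay^b$ then has kernel norm at most $2^{(a+b+2)/2}$.

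**Lemma B.1 (Balance).** Under (4.3) and (4.4), every function $\psi$ of finite kernel norm $\|\psi\|_{\mathcal K}$ satisfies

$$\Big|\sum_t\big(\mathbb E_t\psi(\zeta_{t,i})-\psi(\zeta_{t,\hat i})\big)\Big|\le8\|\psi\|_{\mathcal K}\sqrt T.$$

In particular, $|\Gamma|\le24\sqrt T$.

*Proof.* Let $V_t=\sum_{\tau\le t}\big(\mathbb E_\tau\Phi(\zeta_{\tau,i})-\Phi(\zeta_{\tau,\hat i})\big)$, so that $f_2(x)=\langle V_{t-1},\Phi(x,f_1(x))\rangle$. The sum in (B.3) equals

$$\sum_t\langle V_{t-1},V_t-V_{t-1}\rangle=\tfrac12\|V_T\|^2-\tfrac12\sum_t\|V_t-V_{t-1}\|^2\ge\tfrac12\|V_T\|^2-2T.$$

The function $y$ has kernel norm at most $3$, so $|\Gamma|\le3\|V_T\|$. Thus (B.3) gives $\|V_T\|^2-6\|V_T\|\le4T$, and hence $\|V_T\|\le8\sqrt T$. The sum in the lemma is $\langle\psi,V_T\rangle$. ∎

**Lemma B.2 (Approximation).** For $\varepsilon\in(0,1]$, there are an integer $1\le N=O(\sqrt R/\varepsilon)$ and a polynomial $P$ of degree at most $N$ such that $|P(v)-h(x)|\le\varepsilon$ on all presented contexts. The absolute values of the coefficients of $P$ sum to at most $5\cdot9^N$.

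*Proof.* We have $z=Rv\in[-R,1]$. Substitute $z=1-(R+1)\sin^2(\vartheta/2)$. Wherever $z\ge0$, we have $|dz/d\vartheta|\le\sqrt{R+1}$. So $\max\{0,z\}$ is an even, $2\pi$-periodic, $\sqrt{R+1}$-Lipschitz function of $\vartheta$.

Jackson's theorem states that an even, $2\pi$-periodic, $L$-Lipschitz function is uniformly within $O(L/N)$ of a cosine polynomial of degree $N$. Choose $N$ so that the error is at most $\varepsilon$. The cosine polynomial is then bounded by $2$, so its coefficients are at most $4$ in absolute value.

Now $\cos\vartheta=(R-1+2Rv)/(R+1)$ is affine in $v$, with absolute coefficient sum at most $3$. The $j$-th Chebyshev polynomial has absolute coefficient sum at most $3^j$. So $\cos j\vartheta$ is a polynomial in $v$ with absolute coefficient sum at most $9^j$. Summing over $j\le N$ proves the claim. ∎

**Proof of part (iii).** Let $\nu$ be the least even integer with $2^\nu\ge n/\varepsilon$, and put $\psi=(P(v)-y)^\nu\ge0$. By Lemma B.2,

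$$\|\psi\|_{\mathcal K}\le2^{1+N\nu/2}(6\cdot9^N)^\nu=e^{O(N\nu)}.$$

On the played arm, $\psi(\zeta_{t,\hat i})\le(\varepsilon+|e_{t,\hat i}|)^\nu\le(2\varepsilon)^\nu+2^\nu e_{t,\hat i}^2$. Since $p_{t,i^*}\ge\varepsilon/n$, we also have $\psi(\zeta_{t,i^*})\le2^\nu\,\mathbb E_t\psi(\zeta_{t,i})$. Lemma B.1 and (B.1) give

$$\frac1T\sum_t\psi(\zeta_{t,i^*})\le2^\nu\Big((2\varepsilon)^\nu+\frac{2^\nu R^2}T+\frac{8\|\psi\|_{\mathcal K}}{\sqrt T}\Big). \tag{B.7}$$

Suppose that, for a large absolute constant $C_1$,

$$\ln T\ge C_1\sqrt R\,\varepsilon^{-1}\ln(n/\varepsilon). \tag{B.8}$$

Then each term in the parentheses of (B.7) is at most $(2\varepsilon)^\nu$, and $24+R\le\varepsilon\sqrt T$. By Jensen's inequality, the average over $t$ of $|P(v)-y|$ at the arm $i^*$ is at most $4\varepsilon\cdot3^{1/\nu}\le7\varepsilon$.

Finally, $\mathbb E_ty_{t,i}\ge\max_iy_{t,i}-\varepsilon$, so

$$h(x_{t,i^*})-\mathbb E_ty_{t,i}\le\varepsilon+e_{t,i^*}. \tag{B.9}$$

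At the arm $i^*$ we have $e_{t,i^*}\le\varepsilon+|P(v)-y|$. Thus (B.2) gives $\mathbf R_T\le9\varepsilon T+(24+R)\sqrt T\le10\varepsilon T$.

Let $\varepsilon$ be $C_1\sqrt R\ln(n\ln T)/\ln T$, rounded up to a power of two. If it exceeds one, the claim is trivial. Otherwise $\varepsilon\ge1/\ln T$, so (B.8) holds.

Each score is a sum of $O(nT)$ rational numbers of polynomial bit length, so the learner is efficient. ∎

## Appendix C. Proof of Lemma 5

For linear rewards, take $\psi=(Rv-y)^2$. Then $\psi(\zeta_{t,i})=e_{t,i}^2$ and $\|\psi\|_{\mathcal K}\le4(R+1)^2$. By Lemma B.1 and (B.1),

$$\sum_te_{t,i^*}^2\le\frac n\varepsilon\sum_t\mathbb E_te_{t,i}^2=O\big(nR^2\sqrt T/\varepsilon\big).$$

Inequalities (B.2) and (B.9), with the Cauchy–Schwarz inequality, give

$$\mathbf R_T\le\varepsilon T+O\big(R\sqrt{n/\varepsilon}\;T^{3/4}\big).$$

Take $\varepsilon$ of order $(nR^2)^{1/3}T^{-1/6}$. If this exceeds one, the claim is trivial. ∎
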